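# The Price of Adaptive Exploration in Batched Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear contextual bandit, bounded regret is possible when the optimal arms span the feature space, and logarithmic regret is necessary otherwise. Known algorithms adapt to both cases. We show that this adaptation has an exponential price when rewards are observed in at most $B$ batches. The best regret on easy instances is then on the scale of the $(B-1)$-fold iterated logarithm of the horizon. A consistent policy with logarithmic regret on hard instances can only reach the $(B-2)$-fold logarithm, and this scale is compatible with asymptotic optimality. In both regimes we identify all attainable rates and, for $B\ge5$, the exact minimax constants, which depend on the context distribution. If each batch must use one deterministic decision rule, the price in dimension $d$ can grow to a tower of $d-1$ exponentials.

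## 1 INTRODUCTION

Changing contexts can do a learner's exploration for it. Call a linear contextual bandit *easy* if its optimal arms span $\mathbb R^d$, and *hard* otherwise. Hao, Lattimore and Szepesvári (2020) gave an algorithm with the optimal logarithmic regret on hard instances and sub-logarithmic regret on easy ones. In this paper we determine how far the second guarantee can be improved while the first is kept, as a function of how often the learner may look at its rewards.

Each guarantee is well understood alone. On easy instances, LinUCB has bounded regret (Hao et al., 2020; Papini et al., 2021). The algorithm of Tirinzoni et al. (2020) is asymptotically optimal, with a remainder of order roughly $(\log n)^{3/4}$ at horizon $n$. For finite model classes, Jun and Zhang (2020) combine bounded regret with asymptotic optimality up to a constant factor. All of these methods use the rewards after every round.

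With $B$ batches, the two guarantees conflict. Write $L_k$ for the $k$-fold iterated logarithm of $n$. We prove the following.

| Requirement on hard instances | Scale of the best regret on easy instances |
|---|---|
| None, or $O(g_n\log n)$ for a given $g_n\to\infty$ | $L_{B-1}$ |
| $O(\log n)$, or asymptotic optimality | $L_{B-2}$ |
| Asymptotic optimality, with one deterministic rule per batch | At least $L_{B-d}$ in an example |

The nearest earlier result is that of Ren, Jin and Xu (2024), who show that three batches in expectation are necessary and sufficient for asymptotic optimality with a fixed action set. That setting has no easy instances when $d\ge2$, so the conflict cannot arise. We also impose the batch budget on every run. Work on batched contextual bandits has mainly concerned worst-case regret (Han et al., 2020; Ruan et al., 2021).

Several of our tools are borrowed. Batched lower bounds that find a batch too long for the preceding evidence are due to Perchet et al. (2016) and Gao et al. (2019). Iterated logarithms arise in best-arm identification with few rounds (Agarwal et al., 2017). Our test and repair batches follow Lattimore and Szepesvári (2017) and Ren et al. (2024), and holding a stage in reserve is classical in multistage testing (Lorden, 1983). The new step is Lemma 3.2: a policy with logarithmic regret must finish all the exploration required by the asymptotic lower bound *while two batches remain*.

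Section 2 describes the model and Section 3 gives the lower bound. Section 4 presents the matching policies, Section 5 works through two examples, and Section 6 lists limitations. Complete proofs are in the supplement.

**Notation.** Let $L_0=n$, $L_{k+1}=\log L_k$ and $\log^*n=\min\{k:L_k\le1\}$. We write $\|x\|_G^2=x^\top Gx$. The positive constants $c,C$ may change between lines and do not depend on $n$.

## 2 PROBLEM SETTING

Each of $M$ contexts has a known finite action set $\mathcal A^m$ in the unit ball of $\mathbb R^d$, and the union of these sets spans $\mathbb R^d$. The contexts $c_t$ are independent with law $p$, where every $p_m>0$. After seeing $c_t$, the learner plays $X_t\in\mathcal A^{c_t}$ and earns
$$Y_t=\langle X_t,\theta\rangle+\eta_t,$$
where the $\eta_t$ are independent standard Gaussians and $\theta\in\mathbb R^d$ is unknown. The horizon $n$ is known. The gaps, regret and Gram matrix are
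$$\Delta_x^m(\theta)=\max_{y\in\mathcal A^m}\langle y-x,\theta\rangle,\qquad R_\theta(n)=\mathbb E_\theta\sum_{t=1}^n\Delta^{c_t}_{X_t}(\theta),\qquad G_t=\sum_{s\le t}X_sX_s^\top.$$

A *$B$-batch policy* closes batches at times $0=\tau_0\le\tau_1\le\dots\le\tau_B=n$, and sees the rewards of a batch only when it closes. Its actions, and its decision to close a batch after a round, may depend on the contexts so far, the rewards already seen and internal randomness. Unless stated otherwise, $B$ is fixed as $n\to\infty$.

A *rule* $\sigma$ selects one arm $\sigma(m)$ in each context. It is *spanning* if these arms span $\mathbb R^d$. A parameter $\theta$ is *regular* if it has a unique optimal rule $\sigma_\theta$, and then $V_\theta$ denotes the span of that rule's arms. A regular parameter is *easy* if $V_\theta=\mathbb R^d$ and *hard* otherwise. Let $\mathcal H$ be the set of hard parameters.

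Two parameters *conflict* if in some context no arm is optimal for both. **We assume throughout that two conflicting easy parameters exist.** Otherwise a single rule is optimal on all easy instances, and the learner can start from it at no cost there.

An *allocation* is a vector $\alpha=(\alpha_{m,x})\ge0$. Its mass is $|\alpha|=\sum\alpha_{m,x}$, its information is $H_\alpha=\sum\alpha_{m,x}xx^\top$, and its cost is $\langle\alpha,\Delta(\theta)\rangle$. For regular $\theta$, let $\mathcal C(\theta)$ be the minimum cost subject to
$$\|v\|_{H_\alpha}^2\ge\frac{2\langle x,v\rangle^2}{\Delta_x^m(\theta)^2}\qquad\text{for all }v\perp V_\theta\text{ and all suboptimal }(m,x).\tag{1}$$
This is the optimal coefficient of $\log n$ identified by Hao et al. (2020). The infinite weights that they place on optimal arms leave only the directions $v\perp V_\theta$ constrained. It vanishes exactly when $\theta$ is easy.

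## 3 ASYMPTOTIC LOWER BOUND

We distinguish three requirements on a policy.

**Definition 3.1.** A policy is *consistent* if $R_\theta(n)=o(n^\varepsilon)$ for all $\theta\in\mathbb R^d$ and $\varepsilon>0$. A consistent policy is *logarithmic* if $R_\phi(n)=O(\log n)$ for each $\phi\in\mathcal H$. It is *asymptotically optimal* if $\limsup_n R_\theta(n)/\log n\le\mathcal C(\theta)$ for each regular $\theta$.

The conflict between hard and easy instances comes from the following deadline, proved in Appendix A.1.

**Lemma 3.2.** Let $B\ge2$, and consider a consistent $B$-batch policy with $R_\phi(n)=O(\log n)$ at some hard $\phi$. If $v\perp V_\phi$ and $\sigma_\phi$ is not optimal for $\phi+v$, then
$$\mathbb P_\phi\Big(\|v\|^2_{G_{\tau_{B-2}}}>2\log n\Big)\to1.$$

The usual lower bound asks for this much information by round $n$. Here it is due by the end of batch $B-2$. The reason is that batch $B-1$ contains only $O(\log n)$ informative plays. It therefore cannot separate two sufficiently close parameters on opposite sides of a decision boundary, so both must have been excluded earlier.

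The constants in our lower bound come from an allocation problem for the *first* batch. Call a set $\Theta$ *admissible* if it is a compact set of easy parameters containing a conflicting pair. For nonempty $\Phi\subseteq\mathbb R^d$, let $F(\Theta,\Phi)$ be the set of allocations satisfying
$$\sum_{x\in\mathcal A^m}\alpha_{m,x}=p_m|\alpha|\qquad\text{for all }m,\tag{2}$$
$$\max_{i\in\{0,1\}}\|\theta_i-\phi\|^2_{H_\alpha}\ge2\qquad\text{for all conflicting }\theta_0,\theta_1\in\Theta\text{ and all }\phi\in\Phi.\tag{3}$$
Define
$$\mathcal K(\Theta,\Phi)=\inf_{\alpha\in\operatorname{conv}F(\Theta,\Phi)}\ \max_{\theta\in\Theta}\ \langle\alpha,\Delta(\theta)\rangle .$$

**Theorem 3.3 (Asymptotic Lower Bound).** Consider a $B$-batch policy in either of two regimes.

- **(i)** $B\ge2$ and the policy is arbitrary. Set $h=B-1$ and $\Phi=\mathbb R^d$.
- **(ii)** $B\ge4$, $\mathcal H\ne\emptyset$ and the policy is logarithmic. Set $h=B-2$ and $\Phi=\mathcal H$.

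If $R_\theta(n)=O(r_n)$ for each easy $\theta$, then $r_n/L_h\to\infty$. Moreover, every admissible $\Theta$ satisfies $0<\mathcal K(\Theta,\Phi)<\infty$ and
$$\liminf_{n\to\infty}\ \sup_{\theta\in\Theta}\frac{R_\theta(n)}{L_h}\ge\mathcal K(\Theta,\Phi).$$

**Remark 3.4.** Constraint (3) says that when the first batch looks like $\phi$, at most one optimal rule from $\Theta$ remains plausible. For $\Phi=\mathbb R^d$ the worst $\phi$ is the midpoint. The constraint then becomes $\|\theta_0-\theta_1\|^2_{H_\alpha}\ge8$, which reflects the testing exponent of Chernoff (1952).

**Remark 3.5.** Unlike $\mathcal C$, the constant $\mathcal K$ depends on the context distribution, through (2). The theorem holds even for policies that know $p$ and $\Theta$.

## 4 VERIFYING BEFORE COMMITTING

On an easy instance, a batch played with the correct rule gives information at no cost. Batch lengths can therefore grow exponentially from one to the next. Our two routines share this growth and differ in how they finish.

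### 4.1 Algorithm

Fix a spanning rule $\sigma^\circ$ and a sequence $g=g_n\to\infty$ with $g\le L_2$. Set
$$\ell_0=n,\qquad \ell_k=\lceil L_k\min(g,L_k)\rceil\ \ (k\ge1),\qquad \ell_{\rm test}=\lceil\log^2n\rceil,\qquad\kappa=g^{-1/8}.$$
Both routines maintain a current rule $\sigma$.

**Step of length $\ell$.** For $\ell$ rounds, play $\sigma$ if it is spanning and $\sigma^\circ$ otherwise. Compute the least-squares estimate from this batch alone, using zero if its Gram matrix is singular. Replace $\sigma$ by a rule that is optimal for the estimate.

**Test batch.** Let $\tilde\theta$ be the latest estimate. If it is regular, let $\tilde\alpha$ attain $\mathcal C(\tilde\theta)$ and vanish on the arms of $\sigma$. Otherwise let $\tilde\alpha=0$. Give each pair $(m,x)$ the quota $\lceil(1+\kappa)\tilde\alpha_{m,x}\log n\rceil$.

For $\ell_{\rm test}$ rounds, play an arm with an unmet quota if the current context has one, and follow $\sigma$ otherwise. Let $G$ and $\hat\theta$ be the Gram matrix and least-squares estimate of this batch. The rule *passes* if $G$ is invertible and
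$$\langle z,\hat\theta\rangle\ge\sqrt{2\log n}\,\|z\|_{G^{-1}}\qquad\text{for all }z=\sigma(m)-x,\quad x\in\mathcal A^m\setminus\{\sigma(m)\}.$$

> **Commit$(k)$, for $k\ge0$, uses $k+1$ batches.**
> 1. Take steps of lengths $\ell_k,\ell_{k-1},\dots,\ell_1$ (none if $k=0$).
> 2. Play $\sigma$ until the end.
>
> **Verify$(k)$, for $k\ge2$, uses at most $k+2$ batches.**
> 1. Take steps of lengths $\ell_k,\ell_{k-1},\dots,\ell_2$.
> 2. Run the test batch.
> 3. If $\sigma$ fails, take one *repair* step of length $\ell_{\rm test}$.
> 4. Play $\sigma$ until the end.

### 4.2 Asymptotic Upper Bound

These routines match both conclusions of Theorem 3.3.

**Theorem 4.1.** In regime (i), let $B\ge2$. In regime (ii), let $B\ge4$ and $\mathcal H\ne\emptyset$. Take $h$ and $\Phi$ as in Theorem 3.3.

**(a)** If $r_n/L_h\to\infty$, there is a consistent $B$-batch policy, not depending on $p$, with $R_\theta(n)=O(r_n)$ for each easy $\theta$.

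**(b)** Let $\Theta$ be admissible and $\varepsilon>0$, and in regime (ii) assume $B\ge5$. There is a $B$-batch policy, depending on $\Theta$, $p$ and $\varepsilon$, with
$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}\frac{R_\theta(n)}{L_h}\le\mathcal K(\Theta,\Phi)+\varepsilon.$$

In regime (ii), both policies are asymptotically optimal. In regime (i), the policy in (a) can also have regret $O(g_n\log n)$ at every parameter, for any prescribed $g_n\to\infty$.

Thus the whole price is paid for moving from $O(g_n\log n)$ to $O(\log n)$ on hard instances. Asking for the optimal coefficient as well does not change the attainable rates.

The same arguments show how many batches bounded regret requires.

**Corollary 4.2.** There is an asymptotically optimal policy that uses at most $\log^*n+1$ batches and has bounded regret at every easy parameter. Any policy with bounded regret at two conflicting parameters needs a budget of $\log^*n-O(1)$ batches.

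### 4.3 Proof Sketch

A step of length $\ell_i$ returns a wrong rule with probability $O(e^{-4L_i})$, and the next batch has length $O(e^{2L_i})$. On an easy instance, only the first batch therefore contributes to the leading term. On a hard instance, the steps of Verify have total length $o(\log n)$, the test batch costs $(\mathcal C+o(1))\log n$, and repair is rare.

To attain $\mathcal K$, we choose the first batch according to (2) and (3). In regime (ii) we continue with Verify if the data resemble a hard instance, and with the cheaper Commit otherwise. Appendix A.3 gives the details.

## 5 EXAMPLES

### 5.1 Two Contexts

Let $\mathcal A^1=\{e_1,e_2\}$ and $\mathcal A^2=\{-e_1,e_2\}$, with probabilities $1-q$ and $q\le1/2$. A parameter is easy when its first coordinate is larger in absolute value, and hard when its second is. Take $\Theta=\{e_1,-e_1\}$.

Consider an allocation satisfying (2), with mass $T$, weight $a$ on $e_1$ and weight $b\le qT$ on $-e_1$. Its costs at $e_1$ and $-e_1$ are
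$$r_+=(1-q)T-a+b,\qquad r_-=a+qT-b.$$
The left side of (3) is $(a+b)(1+|\phi_1|)^2+(T-a-b)\phi_2^2$. Its infimum over either $\mathbb R^2$ or $\mathcal H$ is $a+b$. Since $r=\max(r_+,r_-)\ge T/2$, feasibility gives
$$2\le a+b=r_--qT+2b\le r+qT\le(1+2q)r.$$
Equality holds for $a=T/2$, $b=qT$ and $T=4/(1+2q)$. Hence both constants equal $2/(1+2q)$.

With five batches, the minimax regret on $\Theta$ is therefore asymptotically
$$\frac{2}{1+2q}\log\log\log\log n.$$
Among asymptotically optimal policies it is
$$\frac{2}{1+2q}\log\log\log n.$$

### 5.2 One Rule per Batch

Call a policy *single-rule* if it follows one rule throughout each batch, as does the rarely switching algorithm of Abbasi-Yadkori et al. (2011). Commit is single-rule, so this restriction does not change the rates in regime (i). It can greatly increase the price of a good coefficient on hard instances.

Let $d\ge2$ and $u\in(0,1)$, and take $d+1$ contexts with any positive probabilities:
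$$\mathcal A^0=\{e_1,-e_1\},\qquad\mathcal A^1=\{e_1,\dots,e_d\},\qquad\mathcal A^m=\{e_1,ue_m\}\quad(2\le m\le d).$$
The parameters $\theta^\pm=\pm e_1+\sum_{m\ge2}(m/u)e_m$ are easy and conflict.

The parameter $\phi=e_1$ is hard, and under it each $e_m$ and $ue_m$ with $m\ge2$ has gap one. Constraint (1) reads $\alpha_{1,e_m}+u^2\alpha_{m,ue_m}\ge2$ for these $m$, so $\mathcal C(\phi)=2(d-1)$.

**Theorem 5.1.** If a consistent single-rule $B$-batch policy satisfies $\limsup_nR_\phi(n)/\log n<u^{-2}$, then $B\ge d+1$ and
$$\liminf_{n\to\infty}\frac{R_{\theta^+}(n)+R_{\theta^-}(n)}{L_{B-d}}>0.$$

Since $u$ is arbitrary, coming within any prescribed factor of $\mathcal C(\phi)$ can cost $d-1$ exponentials on easy instances.

## 6 DISCUSSION

Under a batch budget, logarithmic regret on hard instances costs exactly one level of the iterated logarithm on easy ones. This depends on the budget holding on every run: the repair batch is rarely used, but it must be available. The results are asymptotic, and we do not claim that the deeper iterated logarithms can be distinguished at practical horizons.

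Three questions remain open. We have the attainable rates but not the exact constant in regime (ii) when $B=4$. Our policies attain $\mathcal K$ using knowledge of $p$, which may be unnecessary. Finally, for single-rule policies we give only a lower bound on the number of levels lost.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- A. Agarwal, S. Agarwal, S. Assadi and S. Khanna (2017). Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*.
- H. Chernoff (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*.
- Z. Gao, Y. Han, Z. Ren and Z. Zhou (2019). Batched multi-armed bandits problem. *NeurIPS*.
- Y. Han et al. (2020). Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321.
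- B. Hao, T. Lattimore and C. Szepesvári (2020). Adaptive exploration in linear contextual bandit. *AISTATS*.
- K.-S. Jun and C. Zhang (2020). Crush optimism with pessimism: structured bandits beyond asymptotic optimality. *NeurIPS*.
- T. Lattimore and C. Szepesvári (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
- G. Lorden (1983). Asymptotic efficiency of three-stage hypothesis tests. *Annals of Statistics*.
- M. Papini, A. Tirinzoni, M. Restelli, A. Lazaric and M. Pirotta (2021). Leveraging good representations in linear contextual bandits. *ICML*.
- V. Perchet, P. Rigollet, S. Chassang and E. Snowberg (2016). Batched bandit problems. *Annals of Statistics*.
- X. Ren, T. Jin and P. Xu (2024). Optimal batched linear bandits. *ICML*.
- Y. Ruan, J. Yang and Y. Zhou (2021). Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*.
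- A. Tirinzoni, M. Pirotta, M. Restelli and A. Lazaric (2020). An asymptotically optimal primal-dual incremental algorithm for contextual linear bandits. *NeurIPS*.

# Supplement

Appendix A proves the main results. It uses two lemmas proved in Appendix B and the estimates in Appendix C.

## A Proofs of the Lower and Upper Bounds

Let $\mathcal F_j$ be generated by the internal randomness, all $n$ contexts and the rewards of the first $j$ batches. Then $\tau_{j+1}$ and all actions up to that time are $\mathcal F_j$-measurable. In particular, the law of the length and actions of the first batch does not depend on the parameter.

For conflicting $\theta_0,\theta_1$ and a reference parameter $\phi$, put
$$\bar R=R_{\theta_0}(n)+R_{\theta_1}(n),\qquad D_j=\max_i\|\theta_i-\phi\|^2_{G_{\tau_j}},\qquad\rho=1+\max_i\|\theta_i-\phi\|^2.$$
Thus $D_j\le\rho\tau_j$. Choose a context $m$ with no common optimal arm, and let
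$$\gamma=\min_{x\in\mathcal A^m}\big(\Delta^m_x(\theta_0)+\Delta^m_x(\theta_1)\big)>0,\qquad\delta=p_m\min(\gamma,1/8).$$
Each occurrence of $m$ in the first batch adds at least $\gamma$ to the sum of the two regrets. Wald's identity gives
$$\bar R\ge\delta\,\mathbb E\tau_1.\tag{4}$$

### A.1 Proof of Lemma 3.2

**Step One.** Since $v\perp V_\phi$, only suboptimal plays contribute to $\|v\|^2_{G_n}$. Hence $\mathbb E_\phi\|v\|^2_{G_n}\le CR_\phi(n)=O(\log n)$. By Markov's inequality, it suffices to show for each fixed $Q$ that $\mathbb P_\phi(E)\to0$, where
$$E=\Big\{\|v\|^2_{G_{\tau_{B-2}}}\le2\log n,\ \ \|v\|^2_{G_{\tau_{B-1}}}\le Q\log n\Big\}.$$
This event lies in $\mathcal F_{B-2}$, because the actions of batch $B-1$ do not depend on its rewards.

**Step Two.** Let $s$ be the largest number in $[0,1]$ for which $\sigma_\phi$ is optimal at $\phi+sv$. Then $0<s<1$. Choose $\lambda>0$ with $\lambda/(1+\lambda)>s$. Then choose $0<a<\min(s,1-s)$ so small that
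$$\frac{\lambda}{1+\lambda}\big(1-2(1+\lambda)a^2Q\big)>s.$$
Set $\psi_0=\phi+(s-a)v$ and $\psi_1=\phi+(s+a)v$. The rule $\sigma_\phi$ is uniquely optimal for $\psi_0$ and is not optimal for $\psi_1$, so these parameters conflict.

Apply Lemma C.1(b) to this pair with reference parameter $\psi_0$, $j=B-1$, $b=n$ and $I=4a^2Q\log n$. Both regrets are $n^{o(1)}$ by consistency. For large $n$,
$$\mathbb P_{\psi_0}(E)\le e^{-\delta n}+2\Big(n^{-1+2(1+\lambda)a^2Q+o(1)}\Big)^{\lambda/(1+\lambda)}\le n^{-s}.$$

**Step Three.** On $E$ we have $\|\psi_0-\phi\|^2_{G_{\tau_{B-2}}}\le2s^2\log n$. Choose $\lambda'>0$ with $(1+\lambda')s<1$. Lemma C.1(a), with $j=B-2$, gives
$$\mathbb P_\phi(E)\le\Big(n^{-s+(1+\lambda')s^2}\Big)^{\lambda'/(1+\lambda')}\to0.\qquad\blacksquare$$

### A.2 Proof of Theorem 3.3

The next lemma converts a deadline for batch $k$ into a requirement on the first batch.

**Lemma A.1.** Fix conflicting $\theta_0,\theta_1$, any $\phi$, integers $2\le k\le B$ and $h\ge k-1$, and numbers $a>0$ and $\varepsilon\in(0,1)$. Along any sequence of horizons on which $\bar R=O(L_h)$,
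$$\mathbb P_\phi\big(\tau_k\ge aL_{h-k+1},\ D_1\le2(1-\varepsilon)L_h\big)\to0.$$

**Step One: the first batch.** In either regime, take a conflicting pair and $\phi\in\Phi$. We claim that along horizons with $\bar R=O(L_h)$,
$$\mathbb P\big(D_1>2(1-\varepsilon)L_h\big)\to1.\tag{5}$$
In regime (i), this is Lemma A.1 with $k=B$, since $\tau_B=L_0$.

In regime (ii), some arm $x$ lies outside $V_\phi$. A large multiple $v$ of its projection on $V_\phi^\perp$ meets the conditions of Lemma 3.2. Therefore $\tau_{B-2}\ge2L_1/\|v\|^2$ with $\mathbb P_\phi$-probability tending to one. Now use Lemma A.1 with $k=h=B-2$.

**Step Two: rates.** Suppose that $r_n=O(L_h)$ along a subsequence. Fix an easy conflicting pair and $\phi\in\Phi$. By (4), $\mathbb E\tau_1\le CL_h$ along this subsequence.

Multiplying a parameter by $a>0$ does not change its optimal arms. We may thus apply (5) to $(a\theta_0,a\theta_1,a\phi)$ with $\varepsilon=1/2$. This gives $\tau_1\ge L_h/(a^2\rho)$ with probability tending to one, which is a contradiction for small $a$.

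**Step Three: the constant.** Take a subsequence on which $\sup_\Theta R_\theta(n)/L_h$ tends to its lower limit $r$, which we may assume finite. Let $\alpha^n$ be the vector of first-batch counts of the pairs $(m,x)$, divided by $L_h$. By (4), $\mathbb E|\alpha^n|$ is bounded. Along a further subsequence, $\alpha^n$ therefore converges in law to an integrable random allocation $\alpha$.

Let $N_m$ count the occurrences of context $m$ in the first batch. Wald's second identity gives $\mathbb E(N_m-p_m\tau_1)^2\le\mathbb E\tau_1=O(L_h)$. Hence $\alpha$ satisfies (2) almost surely.

By (5) and the portmanteau theorem, $\alpha$ almost surely satisfies (3) for any fixed triple $(\theta_0,\theta_1,\phi)$. Taking a countable dense set of triples and using continuity, we get $\alpha\in F(\Theta,\Phi)$ almost surely. So $\mathbb E\alpha$ lies in the closed convex hull of this set.

For each $\theta\in\Theta$, Fatou's lemma gives
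$$\langle\mathbb E\alpha,\Delta(\theta)\rangle\le\liminf_n\mathbb E\langle\alpha^n,\Delta(\theta)\rangle\le r.$$
The objective defining $\mathcal K$ is continuous, so $r\ge\mathcal K(\Theta,\Phi)$.

**Step Four: positivity and finiteness.** For a fixed triple, (3) forces $|\alpha|\ge2/\rho$. By (2), the two costs then sum to at least $2\delta/\rho$. This inequality survives convex combinations, so $\mathcal K>0$.

The map $\theta\mapsto\sigma_\theta$ is locally constant on the compact set $\Theta$. Conflicting points of $\Theta$ are therefore at distance bounded away from zero. A large multiple of the allocation $\alpha_{m,x}=p_m/|\mathcal A^m|$ is feasible, so $\mathcal K<\infty$. $\blacksquare$

### A.3 Proof of Theorem 4.1

**Lemma A.2.** Start either routine from a rule $\sigma$. Let $k$, which may depend on $n$, satisfy $L_k\ge1$. The following hold for large $n$, with constants independent of $k$ and $\sigma$.

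1. At every $\theta$, Commit$(k)$ with $k\ge1$ has regret $O(g\log n)$, and Verify$(k)$ has regret $O(\log^2n)$.
2. At easy $\theta$, either routine has regret at most $C\ell_k\mathbf 1\{\sigma\ne\sigma_\theta\}+Ce^{-L_k}$. This is uniform over compact sets of easy parameters.
3. At regular $\theta$, Verify$(k)$ has regret at most $(\mathcal C(\theta)+o(1))\log n$.

For part (a), choose any $g\to\infty$ with $g\le\min(r_n/L_h,L_2)$. Starting from $\sigma^\circ$, run Commit$(B-1)$ in regime (i) and Verify$(B-2)$ in regime (ii). Since $\ell_h=O(r_n)$, Lemma A.2 gives all the claims about these policies.

For part (b), write $L=L_h$ and take $g=L_B$. It suffices to obtain the bound $\mathcal K+O(\varepsilon)$ for $\varepsilon\in(0,1)$. We analyse the batches without truncation at round $n$, which can only increase the regret.

**The first batch.** Choose a finite mixture of allocations in $F(\Theta,\Phi)$ whose mean has cost at most $\mathcal K+\varepsilon$ throughout $\Theta$. Add $\varepsilon p_m/|\mathcal A^m|$ to every entry of each allocation. This preserves feasibility, makes $H_\alpha$ positive definite and adds $O(\varepsilon)$ to the cost.

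Draw $\alpha$ from the mixture. In context $m$, play $x$ with probability $\alpha_{m,x}/(p_m|\alpha|)$. Close the batch when each pair $(m,x)$ has occurred at least $(1+\varepsilon)^2\alpha_{m,x}L$ times.

Given $\alpha$, the waiting time for each pair has mean $(1+\varepsilon)^2|\alpha|L+O(1)$ and variance $O(L)$. The maximum of these finitely many times thus has mean $(1+\varepsilon)^2|\alpha|L+O(\sqrt L)$. By Wald's identity, the batch costs at most $(\mathcal K+O(\varepsilon)+o(1))L$, uniformly on $\Theta$.

The Gram matrix of the batch satisfies $G\succeq(1+\varepsilon)^2LH_\alpha$. Let $\hat\theta$ be its least-squares estimate and put $\chi=\|\hat\theta-\theta\|_G$. The design is independent of the noise, so $\chi^2$ is chi-squared with $d$ degrees of freedom.

**The continuation.** Let $\theta'$ minimise $\|\hat\theta-\theta'\|_G$ over $\Theta$, and set $\sigma=\sigma_{\theta'}$. Let $N$ be the event that $\|\hat\theta-\phi\|_G<L^{1/4}$ for some $\phi\in\Phi$.

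In regime (i), $N$ always holds, and we run Commit$(B-2)$ from $\sigma$. In regime (ii), we run Verify$(B-3)$ on $N$ and Commit$(B-2)$ otherwise. At most $B$ batches are used. The second batch has length at most $\ell_{h-1}\le2Le^L$ on $N$, and at most $\ell_h\le2L^2$ otherwise.

**Regret on $\Theta$.** If $\theta\in\Theta$, then $\|\hat\theta-\theta'\|_G\le\chi$. On $N\cap\{\sigma\ne\sigma_\theta\}$, constraint (3) gives
$$(1+\varepsilon)\sqrt{2L}\le\max\big(\|\theta-\phi\|_G,\|\theta'-\phi\|_G\big)\le\chi+L^{1/4}.$$
Since $\mathbb P(\chi^2\ge2y)=e^{-(1+o(1))y}$, this event has probability at most $e^{-(1+\varepsilon)L}$ for large $n$.

Whether or not $N$ holds, $\sigma\ne\sigma_\theta$ implies $2\chi\ge\|\theta-\theta'\|_G\ge c\sqrt L$. By Lemma A.2(2), the regret after the first batch is at most
$$CLe^Le^{-(1+\varepsilon)L}+CL^2e^{-cL}+Ce^{-L}=o(1).$$

**Asymptotic optimality in regime (ii).** At any parameter the first batch costs $O(L)$, so Lemma A.2(1) gives consistency. At an easy parameter, the continuation costs $O(\ell_{B-3})=o(\log n)$ because $B\ge5$.

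At a hard parameter, $\mathbb P(N^c)\le\mathbb P(\chi\ge L^{1/4})\le Ce^{-\sqrt L/4}$. The Commit branch therefore contributes $O(Le^{-\sqrt L/4}\log n)=o(\log n)$. Lemma A.2(3) bounds the Verify branch. $\blacksquare$

### A.4 Proof of Corollary 4.2

For large $n$, run Verify$(k)$ with $k=\log^*n-1$ and $g=L_2$. Then $1<L_k\le e$ and $\ell_k\le8$, so Lemma A.2 gives the first claim.

For the second, suppose that $\bar R\le r$ for all $n$, and take $\phi=\theta_0$. For $\Lambda\ge2$, put $b_0=0$ and $b_{j+1}=\Lambda e^{2\rho b_j}$. Induction gives $b_j\ge j\Lambda$. By Lemma C.1(b) with $\lambda=1$,
$$\sum_{j<B}\mathbb P_\phi(\tau_j\le b_j,\ \tau_{j+1}>b_{j+1})\le\sum_{j\ge0}\Big(e^{-\delta(j+1)\Lambda}+2\sqrt{r/(\delta\Lambda)}\,e^{-j}\Big).$$
Fix $\Lambda$ so that the right side is less than one. With positive probability $\tau_j\le b_j$ for all $j$, and hence $n\le b_B$.

The numbers $y_j=4\rho b_j$ satisfy $y_{j+1}=y_1e^{y_j/2}\le e^{y_j}$ for $j\ge1$. Therefore $\log^*n\le B-1+\log^*y_1$. $\blacksquare$

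### A.5 Proof of Theorem 5.1

By (4), a consistent policy has $B\ge2$. Apply Lemma 3.2 with $v=\sqrt{4/3}\,e_m$ for each $2\le m\le d$. With $\mathbb P_\phi$-probability tending to one, $(G_{\tau_{B-2}})_{mm}>\frac32\log n$ for all these $m$.

Every suboptimal arm has gap at least one. By Markov's inequality, there is $q>0$ such that, for large $n$, at most $u^{-2}\log n$ suboptimal plays occur with probability at least $q$. On that event, the arm $ue_m$ contributes at most $\log n$ to the diagonal entry above.

So with probability at least $q/2$, each of $e_2,\dots,e_d$ is played at least $\frac12\log n$ times in context 1 during the first $B-2$ batches. For each of these arms, one such batch uses it and has length at least $(\log n)/(2B)$.

A rule uses only one arm in context 1, so these $d-1$ batches are distinct. The earliest has index at most $B-d$. Hence $B\ge d+1$ and
$$\mathbb P_\phi\big(\tau_{B-d}\ge L_1/(2B)\big)\ge q/2.$$

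If $B-d=1$, the result follows from (4). Otherwise put $h=B-d$, and suppose that $\bar R=o(L_h)$ along a subsequence for the pair $\theta^\pm$. Lemma A.1 with $k=h$ and $\varepsilon=1/2$ gives $\mathbb P(\rho\tau_1\ge L_h)\ge q/3$ eventually. This contradicts (4). $\blacksquare$

## B Proofs of the Main Lemmas

### B.1 Proof of Lemma A.1

Put $a'=\min(a,1/(2\rho))$ and $b_j=a'L_{h-j+1}$ for $2\le j\le k$. The event in the lemma is contained in
$$\{D_1\le2(1-\varepsilon)L_h,\ \tau_2\ge b_2\}\ \cup\bigcup_{2\le j<k}\{\tau_j<b_j,\ \tau_{j+1}\ge b_{j+1}\}.$$

For the first event, use Lemma C.1(b) with $\lambda=\varepsilon$. Here $e^{(1+\lambda)I/2}=L_{h-1}^{1-\varepsilon^2}$, so the ratio in that bound is $O(L_hL_{h-1}^{-\varepsilon^2})\to0$.

On the event indexed by $j$, we have $D_j\le L_{h-j+1}/2$. With $\lambda=1$, the ratio is $O(L_hL_{h-j}^{-1/2})\to0$. Every $b_j$ tends to infinity, so each of these finitely many events has vanishing probability. $\blacksquare$

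### B.2 Proof of Lemma A.2

Call a rule *wrong* if it is not optimal for $\theta$. An estimate whose error is at most one third of the smallest positive gap cannot produce a wrong rule. By Lemma C.2, for large $n$,
$$\mathbb P(\text{the step of length }\ell_i\text{ returns a wrong rule}\mid\text{past})\le C\max\big(e^{-cgL_i},e^{-cL_i^2}\big)\le Ce^{-4L_i}.\tag{6}$$
Here $c$ and $C$ depend on $\theta$ only through that gap. Also $L_{i-1}=e^{L_i}\ge L_i+1$, which gives
$$\sum_{i=2}^k\ell_i=O(L_2^3)=o(\log n),\qquad\sum_{i=1}^ke^{-2L_i}\le Ce^{-L_k}.\tag{7}$$

**Part 1.** By (6), the final batch of Commit$(k)$ costs at most $Cne^{-4L_1}=Ce^{-3L_1}$ when $k\ge1$.

In Verify, a wrong rule has some $z$ with $\langle z,\theta\rangle<0$. Given an invertible test design, $\langle z,\hat\theta-\theta\rangle/\|z\|_{G^{-1}}$ is standard Gaussian. So a wrong rule passes with probability at most $1/n$. The repair step returns a wrong rule with probability at most $Ce^{-c\log^2n}\le Cn^{-2}$. The final batch of Verify therefore costs at most
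$$Cn\big(e^{-4L_2}/n+n^{-2}\big)\le Ce^{-4L_2}.$$
Bounding the regret of the other batches by their lengths proves Part 1.

**Part 2.** The case $k=0$ is immediate. At an easy $\theta$, a step entered with $\sigma=\sigma_\theta$ has no regret, because this rule is spanning. The same holds for the test batch, where $\tilde\alpha=0$, and for the repair step.

The first batch thus costs at most $C\ell_k\mathbf 1\{\sigma\ne\sigma_\theta\}$. Every later batch except the last is entered with the output of a step of some length $\ell_i$, and has length at most $2e^{2L_i}$. By (6), it costs at most $Ce^{-2L_i}$. Each $i$ arises at most twice. Summing with (7) and adding the final batch proves the bound. On a compact set of easy parameters the positive gaps are bounded above and away from zero, which gives uniformity.

**Part 3.** The initial steps and the final batch cost $o(\log n)$. The test and repair batches have total length $O(\log^2n)$, so we may discard events of probability $o(1/\log n)$.

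Since $\ell_2\ge gL_2$, Lemma C.2 gives
$$\mathbb P(\|\tilde\theta-\theta\|>\kappa^2)\le Ce^{-c\sqrt gL_2}=o(1/\log n).$$
Off this event, for large $n$, the estimate $\tilde\theta$ is regular with rule $\sigma=\sigma_\theta$. Its positive gaps are $\tilde\Delta_x^m=(1+O(\kappa^2))\Delta_x^m(\theta)$. A minimiser for $\theta$, multiplied by $1+O(\kappa^2)$, then satisfies (1) for $\tilde\theta$. It follows that
$$\langle\tilde\alpha,\Delta(\theta)\rangle\le(1+O(\kappa^2))\,\mathcal C(\theta).$$
In particular $\tilde\alpha$ is bounded, and the test batch costs at most $(\mathcal C(\theta)+o(1))\log n$. It remains to show that failure of the test is rare.

Except with probability $Ce^{-c\log^2n}$, each context $m$ occurs at least $p_m\ell_{\rm test}/2$ times in the test batch. All quotas are then met, and each $\sigma(m)$ is played at least $c\log^2n$ times. Write any vector as $v=v_1+v_2$ with $v_1\in V_\theta$ and $v_2\perp V_\theta$. We have
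$$\|v\|_G^2\ge(1+\kappa)\log n\,\|v\|^2_{H_{\tilde\alpha}},\qquad\|v\|_G^2\ge c\log^2n\,\|v_1\|^2.$$
For $z=\sigma(m)-x$, constraint (1) for $\tilde\theta$ gives
$$|\langle z,v\rangle|\le2\|v_1\|+\frac{\tilde\Delta_x^m}{\sqrt2}\|v_2\|_{H_{\tilde\alpha}}\le C\|v_1\|+\frac{\tilde\Delta_x^m}{\sqrt2}\|v\|_{H_{\tilde\alpha}}\le\left(\frac{C}{\log n}+\frac{\tilde\Delta_x^m}{\sqrt{2(1+\kappa)\log n}}\right)\|v\|_G.$$
A vector in the kernel of $G$ is thus orthogonal to every $\sigma(m)$ and every $z$, so $G$ is invertible.

Since $L_2^{-1/8}\le\kappa\to0$, the last display also shows that for large $n$,
$$\sqrt{2\log n}\,\|z\|_{G^{-1}}\le(1-\kappa/4)\langle z,\theta\rangle.$$
Failure at $z$ therefore requires a standard Gaussian to fall below $-(\kappa/4)\sqrt{2\log n}$. This has probability at most $e^{-\kappa^2(\log n)/16}=o(1/\log n)$. A union bound over $z$ finishes the proof. $\blacksquare$

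## C Supporting Lemmas

We use the standard bound $\mathbb P(\mathrm{Bin}(b,q)<bq/2)\le e^{-bq/8}$.

**Lemma C.1 (Change of Measure).** Let $0\le j<B$, $I\ge0$ and $\lambda>0$.

**(a)** If $E\in\mathcal F_j$ and $\|\theta-\phi\|^2_{G_{\tau_j}}\le I$ on $E$, then
$$\mathbb P_\phi(E)\le\big(\mathbb P_\theta(E)\,e^{(1+\lambda)I/2}\big)^{\lambda/(1+\lambda)}.$$

**(b)** For conflicting $\theta_0,\theta_1$ and $b>0$, in the notation of Appendix A,
$$\mathbb P_\phi(D_j\le I,\ \tau_{j+1}\ge b)\le e^{-\delta b}+2\left(\frac{\bar R\,e^{(1+\lambda)I/2}}{\delta b}\right)^{\lambda/(1+\lambda)}.$$

*Proof.* The density of $\mathbb P_\theta$ with respect to $\mathbb P_\phi$ on $\mathcal F_j$ is
$$Z_\theta=\exp\Big(\sum_{t\le\tau_j}\langle X_t,\theta-\phi\rangle\big(Y_t-\langle X_t,\phi\rangle\big)-\tfrac12\|\theta-\phi\|^2_{G_{\tau_j}}\Big).$$
Direct substitution gives
$$Z_\theta^{-\lambda}=Z_{\phi-\lambda(\theta-\phi)}\exp\Big(\tfrac{\lambda(1+\lambda)}2\|\theta-\phi\|^2_{G_{\tau_j}}\Big).$$
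Under the assumption of (a), it follows that $\mathbb E_\phi[\mathbf 1_EZ_\theta^{-\lambda}]\le e^{\lambda(1+\lambda)I/2}$. For any positive random variable $W$, Hölder's inequality gives
$$\mathbb P_\phi(E)\le\mathbb E_\phi[\mathbf 1_EW]^{\lambda/(1+\lambda)}\ \mathbb E_\phi[\mathbf 1_EW^{-\lambda}]^{1/(1+\lambda)}.\tag{8}$$
Taking $W=Z_\theta$ proves (a).

For (b), we may assume that $b\le n$ is an integer. Let $m$ be the context used to define $\gamma$. Let $E\in\mathcal F_j$ be the event that $D_j\le I$, $\tau_{j+1}\ge b$, and $m$ occurs at least $p_mb/2$ times in the first $b$ rounds. The last condition fails with probability at most $e^{-\delta b}$.

Let $r_i$ be the sum of the gaps under $\theta_i$ of the actions played up to $\tau_{j+1}$. These sums are $\mathcal F_j$-measurable, and $r_0+r_1\ge\delta b/2$ on $E$. With $W=\min(Z_{\theta_0},Z_{\theta_1})$,
$$\bar R\ge\mathbb E_\phi[Z_{\theta_0}r_0+Z_{\theta_1}r_1]\ge\frac{\delta b}{2}\,\mathbb E_\phi[\mathbf 1_EW].$$
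Also $W^{-\lambda}\le Z_{\theta_0}^{-\lambda}+Z_{\theta_1}^{-\lambda}$, so $\mathbb E_\phi[\mathbf 1_EW^{-\lambda}]\le2e^{\lambda(1+\lambda)I/2}$. Substituting both bounds into (8) proves (b). $\blacksquare$

**Lemma C.2 (Accuracy of a Step).** There is $c>0$, depending only on $p$ and the action sets, such that the estimate from a step of length $\ell$ satisfies
$$\mathbb P_\theta\big(\|\hat\theta-\theta\|>\xi\mid\text{past}\big)\le(M+2d)e^{-c\ell\xi^2}\qquad\text{for all }\xi\in(0,1].$$

*Proof.* Except with probability $\sum_me^{-p_m\ell/8}$, each context $m$ occurs at least $p_m\ell/2$ times. There are finitely many spanning rules, so the Gram matrix then has smallest eigenvalue at least $\mu\ell$ for a fixed $\mu>0$. Given the contexts, each coordinate of $\hat\theta-\theta$ is centred Gaussian with variance at most $1/(\mu\ell)$. The probability that some coordinate exceeds $\xi/\sqrt d$ in absolute value is at most $2de^{-\mu\ell\xi^2/(2d)}$. $\blacksquare$
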